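\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs,enumitem}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ln}{\mathcal{L}}
\newcommand{\sch}{\mathrm{sch}}
\newcommand{\spi}{\mathrm{spi}}

\title{A Short Proof of Revenue Adequacy in Expectation for a Chance-Constrained Electricity Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Electricity prices are called revenue adequate when they leave neither the market administrator nor any generator with a loss. Shi, Lamadrid and Zuluaga constructed prices with this property, in expectation, for a chance-constrained market with variable renewable energy sources (VRES). Their model has linear costs, a DC network, affine real-time controls and zero-mean normal forecast errors. We give a short proof of their theorem under their hypotheses: the model is feasible and some load is served in expectation. The proof evaluates one Lagrangian at the points where the network, a VRES generator or a conventional generator is switched off. The resulting increase is non-negative. It equals the corresponding expected profit in the first two cases, and is a lower bound for it in the third. The argument also covers their extensions to symmetric continuous errors and to buses without uncertainty.
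\end{abstract}

\section{Introduction}

An electricity market can run without outside subsidy if its prices pass two tests. The administrator must collect at least what it pays out (\emph{revenue adequacy}), and each generator must be paid at least its operating cost (\emph{cost recovery}). When part of the supply comes from variable renewable energy sources (VRES), payments are random, and it is natural to ask for both properties in expectation.

For markets that describe uncertainty by scenarios, results of this kind are due to \citet{pritchard}, \citet{morales} and \citet{zavala}, among others. A second line of work uses chance-constrained optimization (CCO), in which each participant absorbs a fixed share of the forecast error \citep[see, e.g.,][]{bienstock}. \citet{kuang} and \citet{dvorkin} derive equilibrium prices for such models, and \citet{ratha} prove cost recovery and revenue adequacy for a class of conic markets. In these designs the shares are traded and paid for as separate products.

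\citet{shi} price only quantities of energy. They correct the dual values of the balance constraints by \emph{adders} that do not depend on the realized forecast error. Their Theorem~1 states that the corrected prices give revenue adequacy and cost recovery in expectation. Their proof, the only one we know of, uses a Lagrangian subproblem for the administrator and two separate computations with complementarity identities for the two kinds of generator.

\subsection{Contributions}

We prove the same theorem, for the same prices and every choice of optimal primal and dual solutions, by applying one inequality three times.

The underlying principle is classical: a profit maximizer who is free to do nothing makes no loss \citep{debreu}. Its Lagrangian form is familiar from stochastic markets \citep{morales,zavala}, and \citet[Sec.~4.1]{shi} apply it to the administrator. Our contribution is a choice of Lagrangian for which it yields the whole theorem. Besides the balance constraints, we relax the constraint on the shares and the two bounds on VRES spill. The VRES adder then appears in the Lagrangian automatically, and the reserve adders need only a one-line estimate.

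Sections~\ref{sec:prelim} and~\ref{sec:model} recall the notation and the model. Section~\ref{sec:pricing} contains the prices, the theorem and its proof. Section~\ref{sec:compare} compares the two proofs, and Section~\ref{sec:final} concludes. Variants of the assumptions are treated in Appendix~\ref{sec:assumptions}.

\section{Preliminaries: Notation and Duality}
\label{sec:prelim}

Table~\ref{tab:notation} lists the notation, which follows \citet{shi}. Capacities, loads and forecasts are non-negative.

\begin{table}[!htb]
\caption{Sets, parameters and variables.}
\label{tab:notation}
\footnotesize
\centering
\begin{tabular}{lp{0.72\linewidth}}
\toprule
$\B$, $\Ln$ & Buses; lines, each listed in both directions\\
$\I$, $\J$; $\I_n$, $\J_n$ & Conventional generators and loads; those located at bus $n$\\
\midrule
$C_i$, $C_i^u$, $C_i^d$ & Unit costs of generation and upward reserve; unit saving from downward reserve\\
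$C_n^w$, $V_j$ & Unit costs of VRES generation and of load curtailment\\
$\overline P_i$, $\overline R_i^u$, $\overline R_i^d$ & Generation and reserve capacities\\
$W_n^f$, $\overline W_n$, $L_j$ & VRES forecast; cap on scheduled VRES power; scheduled load\\
$B_{kl}$, $\overline C_{kl}$ & Absolute susceptance and capacity of line $(k,l)$\\
\midrule
$p_i$, $w_n^{\sch}$ & Scheduled conventional and VRES power\\
$r_i^u$, $r_i^d$, $w_n^{\spi}$, $s_j$ & Nominal upward reserve, downward reserve, VRES spill and curtailment\\
$\alpha_i^u$, $\alpha_i^d$, $\beta_n$, $\gamma_j$ & Shares of the forecast error assigned to these four actions\\
$\delta_n^0$, $\delta_n$ & Scheduled and real-time voltage angles\\
\bottomrule
\end{tabular}
\end{table}

The only outside result we use is linear programming (LP) duality \citep[see, e.g.,][]{chvatal}. Consider minimizing an affine function $C(z)$ under affine constraints, each written as $g_k(z)\ge0$ or $g_k(z)=0$. Sign constraints are included, with the reduced costs as their dual values. If the problem is feasible and bounded, it has optimal primal and dual solutions, and every such pair $(z^*,\pi)$ satisfies
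\begin{equation}
\label{eq:lp}
C-\sum_k\pi_kg_k\ \text{ is constant},\qquad
\pi_kg_k(z^*)=0\ \text{ for all $k$},\qquad
\pi_k\ge0\ \text{ for inequalities}.
\end{equation}

\section{The Chance-Constrained Market Model}
\label{sec:model}

The VRES output at bus $n$ is $\mathbf W_n=W_n^f+\Delta_n$, where $\Delta_n$ is normal with mean zero and standard deviation $\sigma_n>0$. Errors at different buses may be dependent. For $i\in\I_n$ and $j\in\J_n$, the real-time actions are
\[
\mathbf r_i^u=r_i^u-\alpha_i^u\Delta_n,\quad
\mathbf r_i^d=r_i^d+\alpha_i^d\Delta_n,\quad
\mathbf w_n^{\spi}=w_n^{\spi}+\beta_n\Delta_n,\quad
\mathbf s_j=s_j-\gamma_j\Delta_n.
\]
Fix $0<\epsilon<1/2$. Each one-sided bound in
\begin{gather*}
0\le\mathbf w_n^{\spi}\le\mathbf W_n,\qquad
0\le\mathbf r_i^u\le\overline R_i^u,\qquad
0\le\mathbf r_i^d\le\overline R_i^d,\\
0\le p_i+\mathbf r_i^u-\mathbf r_i^d\le\overline P_i,\qquad
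0\le\mathbf s_j\le L_j
\end{gather*}
must hold with probability at least $1-\epsilon$. Let $q_n>0$ be the $(1-\epsilon)$-quantile of $\Delta_n$. Then $\mathbb P(c+a\Delta_n\ge0)\ge1-\epsilon$ if and only if $c\ge|a|q_n$.

Let $z$ be the vector of all variables. The expected cost, the scheduled net injection, the expected real-time change in that injection, the total share and the network outflow are
\begin{align*}
C(z)&=\sum_{i\in\I}(C_ip_i+C_i^ur_i^u-C_i^dr_i^d)+\sum_{n\in\B}C_n^w(W_n^f-w_n^{\spi})+\sum_{j\in\J}V_js_j,\\
A_n(z)&=\sum_{i\in\I_n}p_i+w_n^{\sch}-\sum_{j\in\J_n}L_j,\\
D_n(z)&=\sum_{i\in\I_n}(r_i^u-r_i^d)+\sum_{j\in\J_n}s_j+W_n^f-w_n^{\sch}-w_n^{\spi},\\
S_n(z)&=\sum_{i\in\I_n}(\alpha_i^u+\alpha_i^d)+\sum_{j\in\J_n}\gamma_j+\beta_n,
\qquad F_n(\theta)=\sum_{(n,l)\in\Ln}B_{nl}(\theta_n-\theta_l).
\end{align*}
The market is cleared by the following LP \citep[eq.~(8)]{shi}. The indices range over $n\in\B$, $i\in\I_n$, $j\in\J_n$, $(k,l)\in\Ln$ and $t\in\{u,d\}$.
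\begin{subequations}
\label{eq:model}
\begin{align}
\min\quad&C(z)\\
\text{s.t.}\quad
&A_n(z)-F_n(\delta^0)=0,&&(\lambda_n)\label{eq:bal}\\
&D_n(z)-F_n(\delta-\delta^0)=0,&&(\nu_n)\label{eq:rebal}\\
&S_n(z)-1=0,&&(\kappa_n)\label{eq:share}\\
&w_n^{\spi}-q_n\beta_n\ge0,\quad W_n^f-w_n^{\spi}-q_n(1-\beta_n)\ge0,&&(y_n^{\spi},x_n^{\spi})\label{eq:spill}\\
&B_{kl}(\delta_k^0-\delta_l^0)\le\overline C_{kl},\quad B_{kl}(\delta_k-\delta_l)\le\overline C_{kl},\label{eq:line}\\
&w_n^{\sch}\le\overline W_n,\quad p_i\le\overline P_i,\\
&q_n\alpha_i^t\le r_i^t\le\overline R_i^t-q_n\alpha_i^t,&&(y_i^t)\label{eq:res}\\
&q_n(\alpha_i^u+\alpha_i^d)\le p_i+r_i^u-r_i^d\le\overline P_i-q_n(\alpha_i^u+\alpha_i^d),\label{eq:out}\\
&q_n\gamma_j\le s_j\le L_j-q_n\gamma_j,\\
&p_i,\ r_i^t,\ \alpha_i^t,\ w_n^{\sch},\ w_n^{\spi},\ \beta_n,\ s_j,\ \gamma_j\ge0.\label{eq:sign}
\end{align}
\end{subequations}
The dual variables that enter the prices are shown in parentheses, with $y_i^t$ attached to the lower bound in~\eqref{eq:res}.

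\begin{assumption}
\label{as:blanket}
Problem~\eqref{eq:model} is feasible, and the optimal solution $z^*$ used to clear the market satisfies $\sum_{j\in\J}(L_j-s_j^*)>0$.
\end{assumption}

This is Assumption~1 of \citet{shi}. Every variable in the objective is bounded, so feasibility ensures that optimal solutions exist.

\section{Revenue Adequacy of the Pricing Scheme}
\label{sec:pricing}

Fix $z^*$ and any optimal dual solution. From now on $\lambda_n,\nu_n,\kappa_n,\dots$ denote these fixed dual values. For $n\in\B$, $i\in\I_n$ and $t\in\{u,d\}$, the adders are
\begin{gather}
\tau_i^t=\max\{\kappa_n/q_n,\ y_i^t\},\qquad \eta_n=y_n^{\spi}-x_n^{\spi},\label{eq:tau}\\
\zeta=\frac{\sum_{i\in\I}(\tau_i^ur_i^{u*}+\tau_i^dr_i^{d*})-\sum_{n\in\B}\eta_n(W_n^f-w_n^{\spi*})}{\sum_{j\in\J}(L_j-s_j^*)}.\label{eq:zeta}
\end{gather}
The maximum in~\eqref{eq:tau} is the two-case formula of \citet{shi} written in one line.

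\begin{definition}[CCO pricing scheme of \citealp{shi}]
\label{def:prices}
At each bus $n$:
\begin{enumerate}[label=(\roman*)]
\item conventional generator $i\in\I_n$ receives $\lambda_np_i^*+(\nu_n+\tau_i^u)\mathbf r_i^{u*}-(\nu_n-\tau_i^d)\mathbf r_i^{d*}$;
\item the VRES generator receives $(\lambda_n-\eta_n)w_n^{\sch*}+(\nu_n-\eta_n)(\mathbf W_n-w_n^{\sch*}-\mathbf w_n^{\spi*})$;
\item load $j\in\J_n$ pays $(\lambda_n+\zeta)L_j-(\nu_n+\zeta)\mathbf s_j^*$.
\end{enumerate}
\end{definition}

The administrator's profit is what the loads pay less what the generators receive. A generator's profit is what it receives less its cost, which is $C_ip_i^*+C_i^u\mathbf r_i^{u*}-C_i^d\mathbf r_i^{d*}$ for a conventional generator and $C_n^w(\mathbf W_n-\mathbf w_n^{\spi*})$ for a VRES generator. Since prices are deterministic and $\mathbb E(\Delta_n)=0$, expected profits are obtained by setting every $\Delta_n$ to zero.

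\begin{theorem}[{\citealp[Theorem~1]{shi}}]
\label{thm:main}
Under Assumption~\ref{as:blanket}, the scheme of Definition~\ref{def:prices} gives a non-negative expected profit to the market administrator, to every VRES generator and to every conventional generator.
\end{theorem}

\begin{proof}
Relax \eqref{eq:bal}--\eqref{eq:spill} to form the Lagrangian
\begin{align*}
\Lambda(z)=C(z)-\sum_{n\in\B}\Big[&\lambda_n\big(A_n(z)-F_n(\delta^0)\big)+\nu_n\big(D_n(z)-F_n(\delta-\delta^0)\big)+\kappa_n\big(S_n(z)-1\big)\\
&+y_n^{\spi}\big(w_n^{\spi}-q_n\beta_n\big)+x_n^{\spi}\big(W_n^f-w_n^{\spi}-q_n(1-\beta_n)\big)\Big].
\end{align*}
Write the remaining constraints \eqref{eq:line}--\eqref{eq:sign} as $g_k(z)\ge0$, $k\in K$, and let $Z$ be the set they define. By~\eqref{eq:lp},
\begin{equation}
\label{eq:key}
\Lambda(z)-\Lambda(z^*)=\sum_{k\in K}\pi_kg_k(z)\ge0\qquad\text{for all }z\in Z.
\end{equation}
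Starting from $z^*$, switch off one of the following, leaving all other variables unchanged:
\begin{enumerate}[label=(\alph*)]
\item the network, by setting $\delta^0=\delta=0$;
\item the VRES generator at bus $n$, by setting $w_n^{\sch}=0$ and $w_n^{\spi}=W_n^f$;
\item conventional generator $i\in\I_n$, by setting $p_i=r_i^u=r_i^d=\alpha_i^u=\alpha_i^d=0$.
\end{enumerate}
Each new point lies in $Z$, because capacities and forecasts are non-negative. By~\eqref{eq:key}, each change increases $\Lambda$ by a non-negative amount. Sections~\ref{sec:admin}--\ref{sec:gen} check that the corresponding expected profit is at least this amount.
\end{proof}

\subsection{Revenue Adequacy of the Administrator}
\label{sec:admin}

By~\eqref{eq:zeta}, the adders cancel in the administrator's expected profit. Using \eqref{eq:bal} and~\eqref{eq:rebal}, that profit is
\[
-\sum_{n\in\B}\big[\lambda_nA_n(z^*)+\nu_nD_n(z^*)\big]
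=-\sum_{n\in\B}\big[\lambda_nF_n(\delta^{0*})+\nu_nF_n(\delta^*-\delta^{0*})\big].
\]
This is exactly the increase of $\Lambda$ under~(a).

\subsection{Cost Recovery of the VRES Generators}
\label{sec:vres}

The expected profit of the VRES generator at bus $n$ is
\[
(\lambda_n-\nu_n)\,w_n^{\sch*}+(\nu_n-\eta_n-C_n^w)(W_n^f-w_n^{\spi*}).
\]
The coefficients of $w_n^{\sch}$ and $w_n^{\spi}$ in $\Lambda$ are $\nu_n-\lambda_n$ and $\nu_n-\eta_n-C_n^w$, so this is exactly the increase of $\Lambda$ under~(b).

\subsection{Cost Recovery of the Conventional Generators}
\label{sec:gen}

Put $\Pi_i=(\lambda_n-C_i)p_i^*+(\nu_n-C_i^u)r_i^{u*}-(\nu_n-C_i^d)r_i^{d*}$. The expected profit of generator $i$ and the increase of $\Lambda$ under~(c) are, respectively,
\[
\Pi_i+\tau_i^ur_i^{u*}+\tau_i^dr_i^{d*}
\qquad\text{and}\qquad
\Pi_i+\kappa_n\alpha_i^{u*}+\kappa_n\alpha_i^{d*}.
\]
The first is at least the second. Indeed, $\tau_i^t\ge y_i^t\ge0$ and $\tau_i^tq_n\ge\kappa_n$, so \eqref{eq:res} gives
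\begin{equation}
\label{eq:adder}
\tau_i^tr_i^{t*}\ \ge\ \tau_i^tq_n\alpha_i^{t*}\ \ge\ \kappa_n\alpha_i^{t*},\qquad t\in\{u,d\}.
\end{equation}
This completes the proof of Theorem~\ref{thm:main}.

\section{A Look at Both Proofs}
\label{sec:compare}

For the administrator, the comparison with zero angles is that of \citet[Sec.~4.1]{shi}. The identity in~\eqref{eq:key} replaces their auxiliary LP and their appeal to saddle points. The main saving is that the same identity also handles the generators.

For VRES generators, their Section~4.2 combines two complementarity identities with a dual constraint. Here the profit is itself an increment of $\Lambda$. Relaxing~\eqref{eq:spill} both puts $\eta_n$ into $\Lambda$ and allows the whole forecast to be spilled without changing $\beta_n$.

For conventional generators, their Section~4.3 lists ten complementarity identities, combines them in a six-line rearrangement of the profit, and finishes with a two-case estimate. Here only~\eqref{eq:adder} remains. It is a simpler form of that estimate and rests on the same bound $r_i^t\ge q_n\alpha_i^t$. Six families of dual variables in their computations ($\mu_n$, $\rho_i$, $x_i^u$, $x_i^d$, $y_i$, $x_i$ in their notation) never have to be named.

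The short proof also explains the adders. A generator paid $\lambda_n$ and $\nu_n$ for energy and $\kappa_n$ per unit of share would recover its costs, as in the design of \citet{dvorkin}. Inequality~\eqref{eq:adder} says that the reserve adders pay at least as much in expectation, through energy prices alone.

\section{Final Remarks}
\label{sec:final}

The proof uses three features of the model. The forecast errors have mean zero; the unrelaxed constraints allow the network and each generator to be switched off; and a share $\alpha_i^t$ requires a nominal reserve of at least $q_n\alpha_i^t$. No assumption on the sign of $\kappa_n$ is needed, and $y_i^t$ serves only to make $\tau_i^t$ non-negative.

\begin{remark}
Under Assumption~\ref{as:blanket}, Theorem~\ref{thm:main} holds for any adders $\tau_i^t\ge\max\{\kappa_n/q_n,0\}$, provided $\zeta$ is computed from them by~\eqref{eq:zeta}. In particular, the single adder $\max\{\kappa_n/q_n,0\}$ can be used for all generators at bus $n$ and for both directions of reserve.
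\end{remark}

Indeed, such adders still satisfy~\eqref{eq:adder}, and the rest of the proof is unchanged. The argument does not cover unit commitment or positive minimum outputs, which are also outside the theorem of \citet{shi}.

\appendix

\section{About the Assumptions}
\label{sec:assumptions}

\citet{shi} also state their theorem for the following variants of the model. Under Assumption~\ref{as:blanket}, the proof in Section~\ref{sec:pricing} covers each of them.

\emph{Non-normal errors} (their Remark~3). Suppose that $\Delta_n$ has a symmetric continuous distribution with mean zero. Its $(1-\epsilon)$-quantile $q_n$ is positive, since $\mathbb P(\Delta_n\le0)=1/2<1-\epsilon$. The LP~\eqref{eq:model} and the proof are unchanged.

\emph{Buses without uncertainty} (their Remark~4). If $\sigma_n=0$, then $q_n=0$. For $i\in\I_n$, one adds the constraints $\alpha_i^t=0$ and sets $\tau_i^t=y_i^t$. Include the new constraints in the definition of $Z$, as pairs of inequalities. Changes (a)--(c) preserve them, and \eqref{eq:adder} is replaced by $\tau_i^tr_i^{t*}\ge0=\kappa_n\alpha_i^{t*}$.

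\emph{Reference bus} (their Section~2). The constraints $\delta_1^0=\delta_1=0$ can be included in the definition of $Z$ in the same way, since changes (a)--(c) preserve them too.

\end{document}
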